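# Learning from the Losers: Which Similarities Can an Unsketched Query Recover from Weighted MinHash?

Claude

*Autonomous unpublished manuscript*

A weighted set can be sketched by running $K$ races of exponential hash values and storing only the identity of each winner. Collisions between two such P-MinHash sketches estimate one similarity, the probability Jaccard index. We ask which other similarities the same database can provide when the query is not sketched. We assume fully random hash functions and take the worst case over all universe sizes.

For the weighted Jaccard similarity of probability vectors, or equivalently their total variation distance, the optimal expected error is $\Theta(1/\log^2K)$. If the estimator uses only the hash values of the winners, it is $\Theta(1/\log K)$. The query elements that lose the races thus reduce the $K$ needed for error $\varepsilon$ from $\exp(\Theta(1/\varepsilon))$ to $\exp(\Theta(1/\sqrt\varepsilon))$. Our estimator attaining the better rate is not computationally efficient.

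We also consider all similarities $\sum_xP_xf(Q_x/P_x)$ with $f$ Lipschitz and $f(r)=O(\min\{1,r\})$. Polynomially many MinHash values suffice exactly when $f(e^z)$ extends holomorphically to a strip, with at most exponential growth.

Additional Key Words and Phrases: minhash, asymmetric estimation, weighted Jaccard, Gumbel-max, deconvolution

## 1 INTRODUCTION

Term frequencies, $k$-mer counts and next-token distributions are all weighted sets. A simple way to sketch one is to normalize it to a probability vector $Q$ on a finite universe $U$. We draw hash functions $h_1,\dots,h_K$ with independent $\mathrm{Exp}(1)$ values and store

$$q_j(Q)=\arg\min_{x\in U}\ h_j(x)/Q_x,\qquad j=1,\dots,K.$$

This is the P-MinHash of Moulton and Jiang [18], also known as Gumbel-max sampling. When $Q$ is uniform on a set, it is Broder's MinHash [5]. We call $q_j(Q)$ the *winner* of race $j$.

Suppose a database has been sketched this way and the originals are gone. Given a query $P$, the classical estimator counts collisions $q_j(P)=q_j(Q)$, and converges to the probability Jaccard index $J_{\mathcal P}$. A user may instead want the weighted Jaccard similarity

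$$J_{\mathcal W}=\frac{V}{2-V},\qquad\text{where } V=\sum_x\min\{P_x,Q_x\}=1-d_{TV}(P,Q).$$

No number of collisions will provide it, since $J_{\mathcal P}=1/2$ occurs both with $V=1/2$ and with $V=2/3$ [18, Theorem IV.5].

The Minner paper [1] observed that the query does not have to be sketched. In particular, the hash values of query elements that did not win carry information about the stored set. For unweighted sets of known sizes there is only one unknown, the overlap, and the reward is a smaller variance.

For weighted sets the similarity measures are no longer functions of each other, and a different question arises. *Can an unsketched query change which similarity a database measures, and do the losers help?*

### 1.1 Results

An *estimator* sees $P$, the functions $h_j$ and the winners $q_j(Q)$, and may be randomized. A *winner-only* estimator sees just $P$ and the pairs $(q_j(Q),h_j(q_j(Q)))$.

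Call $f:[0,\infty)\to\mathbb R$ *admissible* if it is Lipschitz and $f(r)=O(\min\{1,r\})$. Define

$$\mathrm{Sim}_f(P,Q)=\sum_{x:P_x>0}P_x\,f(Q_x/P_x),\qquad \mathrm{Err}_K(f)=\inf_{\hat s}\sup_{U,P,Q}E\,|\hat s-\mathrm{Sim}_f(P,Q)|.$$

Let $\mathrm{Err}^{\rm win}_K(f)$ be the same infimum over winner-only estimators. The overlap $V$ corresponds to $f(r)=\min\{1,r\}$. Since $J_{\mathcal W}$ is a bi-Lipschitz function of $V$, the two have the same rates.

**Theorem 1.** *For the overlap, $\mathrm{Err}_K=\Theta(1/\log^2K)$ as $K\to\infty$. The lower bound holds for a uniform query on a universe of size $K^8$. The upper bound extends to the weighted Jaccard similarity of $aP$ and $bQ$, uniformly over known $a,b>0$.*

**Theorem 2.** *For the overlap, $\mathrm{Err}^{\rm win}_K=\Theta(1/\log K)$ as $K\to\infty$.*

**Theorem 3.** *For admissible $f$ the following are equivalent.*

1. *$\mathrm{Err}_K(f)=O(K^{-c})$ for some $c>0$.*
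2. *$\mathrm{Err}^{\rm win}_K(f)=O(K^{-c})$ for some $c>0$.*
3. *The function $z\mapsto f(e^z)$ extends holomorphically to some strip $|\mathrm{Im}\,z|<\delta$, where it is $O(e^{C|z|})$ for some $C$.*

So the losers never decide whether a polynomial rate is possible. For weighted Jaccard, where it is not, they square the error. No fixed polynomial increase in $K$ gives a winner-only estimator the same benefit.

The results are about the information in a sketch. We do not optimize constants or running time, and we report no experiments.

## 2 BACKGROUND AND RELATED WORK

The closest work is [1], which treats unweighted sets and lists better estimation for weighted MinHash as an open problem. Its estimators have since been adapted to circulant permutations [14]. For P-MinHash, Moulton and Jiang [18] prove the tight bounds $V/(2-V)\le J_{\mathcal P}\le V$, which determine $d_{TV}$ up to a factor of two. We know of no earlier estimator of $V$ from these sketches whose error tends to zero uniformly in the universe size.

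Chai and Wang [8] compare full observation of a Gumbel-max race with a reduction to its pivotal statistic. Their target is a different parameter, the proportion of watermarked tokens in a text.

### 2.1 Sampling and Deconvolution

Without the hash functions, the sketch is just $K$ samples from $Q$. Estimating $V$ to small constant accuracy then takes $\Theta(|U|/\log|U|)$ samples [19]. If each sample comes with its probability, $O(\varepsilon^{-2})$ samples suffice [7]. Our setting lies in between, because the hash value of a winner is its probability multiplied by exponential noise.

Theorem 2 is therefore a deconvolution result with very smooth noise [10], and its proof uses standard methods [6]. The Fourier representation of similarities that we use is familiar from homogeneous kernels [20].

Theorem 1 needs more. On a logarithmic scale, the losers form a Poisson process with a randomly shifted intensity. Bigot et al. [4] study such processes for shift densities with polynomially decaying Fourier coefficients, and show that deconvolving the mean intensity is nearly optimal in their setting. In ours it is not.

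We borrow the use of higher moments to cancel a shift, and the idea of marching from low to high frequencies, from multi-reference alignment [2, 3]. We cannot assume that Fourier coefficients are bounded away from zero. Instead we show that either there is a large coefficient to march with, or the high frequencies do not matter.

### 2.2 Alternative sketches

If the database can be rebuilt, weighted Jaccard is easy. Consistent weighted sampling [12] has $J_{\mathcal W}$ as its collision probability. Alternatively one can store the value of each minimum, which reveals $Q_y$ for the winner $y$, and average $\min\{1,P_y/Q_y\}$. Both give error $O(K^{-1/2})$. Our lower bounds concern P-MinHash with identifiers only. They do not cover other samplers that store only identifiers, such as [16].

## 3 THE ESTIMATORS

We first give an explicit winner-only estimator. We then describe the law of the losers, analyse what it determines, and obtain the upper bound of Theorem 1.

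A few words on notation. Let $\mathcal M$ be the set of laws of variables $R\ge0$ with $ER\le1$. A pair $(P,Q)$ gives such a law by taking $R=R_x=Q_x/P_x$ with $x\sim P$. Then $\mathrm{Sim}_f=Ef(R)$. For a law in $\mathcal M$ put

$$H(r)=\Pr[R\ge r],\qquad \varphi(\xi)=E\,R^{1/2+i\xi},$$

where $R=0$ contributes zero to $\varphi$. We have $\int H\le1$, $|\varphi|\le1$ and $\varphi(-\xi)=\overline{\varphi(\xi)}$. Moreover $\varphi$ is 2-Lipschitz, since $E\sqrt R\,|\log R|\le E|R-1|\le2$.

For admissible $f$, let $\kappa(z)=e^{-z/2}f(e^z)$ and $\hat\kappa(\xi)=\int\kappa(z)e^{-i\xi z}dz$. If $\hat\kappa$ is integrable, Fourier inversion gives

$$\mathrm{Sim}_f=\frac1{2\pi}\int\hat\kappa(\xi)\varphi(\xi)\,d\xi.\tag{1}$$

For the overlap, $\kappa(z)=e^{-|z|/2}$ and $\hat\kappa(\xi)=1/(\frac14+\xi^2)$.

We use two standard facts about a unit-rate Poisson process $N$ on $(0,\infty)$ [15]. For integrable $u$ with values in $[0,1]$, and for nonnegative $F$,

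$$E\prod_{T\in N}(1-u(T))=e^{-\int u},\qquad E\sum_{T\in N}F(T,N\setminus\{T\})=\int E\,F(t,N)\,dt.\tag{2}$$

### 3.1 Winner Estimator

Consider one race, with winner $y$ and winning value $S=h(y)/Q_y$. By memorylessness, $S\sim\mathrm{Exp}(1)$ and $y\sim Q$ are independent. Given both, the variables $h(x)-SQ_x$ for $x\ne y$ are independent $\mathrm{Exp}(1)$.

The query does not know $S$, but it knows $\tau=h(y)/P_y=SR_y$. We take $\tau=\infty$ if $P_y=0$. Some similarities can be read off at once. For example, $e^{-\tau}\in[0,1]$ is an unbiased estimator of $\sum_xP_xQ_x/(P_x+Q_x)$. More generally,

$$E\,\tau^{-1/2+i\xi}=\Gamma(\tfrac12+i\xi)\,\varphi(\xi).$$

**Definition 1 (Winner Estimator).** *Let*

$$\hat\varphi(\xi)=\frac{1}{K\,\Gamma(\frac12+i\xi)}\sum_{j:\ 1/K\le\tau_j<\infty}\tau_j^{-1/2+i\xi}.$$

*Return the real part of (1), with $\hat\varphi$ in place of $\varphi$ and the integral restricted to $|\xi|\le(\log K)/2\pi$.*

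**Proposition 1.** *If $\hat\kappa$ is integrable, the expected error of the Winner Estimator is*

$$O\Big(K^{-1/4}\sqrt{\log K}+\int_{|\xi|>(\log K)/2\pi}|\hat\kappa(\xi)|\,d\xi\Big).$$

*Proof.* We have $\Pr[\tau<t]\le\sum Q_x\,t/R_x\le t$, summing over the common support. So $\tau$ stochastically dominates a uniform variable on $[0,1]$. Hence $E[\tau^{-1/2};\tau<1/K]\le2/\sqrt K$ and $E[\tau^{-1};\tau\ge1/K]\le1+\log K$.

Since $|\Gamma(\frac12+i\xi)|^2=\pi/\cosh\pi\xi$, it follows that

$$E|\hat\varphi(\xi)-\varphi(\xi)|=O\big(e^{\pi|\xi|/2}\sqrt{(\log K)/K}\big).$$

Now integrate against $|\hat\kappa|$, and use $|\varphi|\le1$ on the omitted frequencies. □

For the overlap the error is $O(1/\log K)$, which is the upper bound of Theorem 2.

### 3.2 The Loser Process

It is convenient to extend each hash value to a stream of arrivals, as in [17].

**Definition 2 (Loser process).** *For each $x$ with $P_x>0$, run a Poisson process of rate $P_x$. Its first arrival is $h(x)/P_x$, and later arrivals are drawn with private randomness. Delete the first arrival of the winner $y$, if $P_y>0$. The loser process $\Pi$ is the set of all remaining arrival times.*

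For sets $X$ and $Y$, the Minner count of [1] is the number of first arrivals before time $|X|h(y)$. We will use all of $\Pi$.

Given $S$ and $y$, the remaining arrivals of each $x$ form a Poisson process of rate $P_x$ on $(SR_x,\infty)$. This holds for $x=y$ too. Summing over $x$ gives the following description:

$$S\sim\mathrm{Exp}(1),\quad\text{and given } S,\ \Pi\text{ is Poisson with intensity }1-H(t/S).\tag{3}$$

The description makes sense for every law in $\mathcal M$. We call the resulting law of $\Pi$ its *loser law*.

The unknown scale $S$ is what hides the high frequencies of $\varphi$ from the Winner Estimator. The next proposition shows that it does little harm to products of values of $\varphi$ whose frequencies nearly cancel. A tilde denotes quantities belonging to a second law in $\mathcal M$.

**Proposition 2.** *If two loser laws have total variation distance $\delta$, then for every $k\ge1$,*

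$$\int_{\mathbb R^k}\Big|\prod_j\varphi(\xi_j)-\prod_j\tilde\varphi(\xi_j)\Big|^2e^{-\pi|\sum_j\xi_j|}\prod_j\frac{d\xi_j}{\pi(1+4\xi_j^2)}\le5\sqrt\delta.\tag{4}$$

*Proof.* By (2), the density of $\Pi$ given $S$, relative to the unit-rate process $N$, is

$$L_S=e^{S\,ER}\prod_{T\in N}(1-H(T/S)).$$

The loser law therefore has density $L=\int_0^\infty e^{-s}L_s\,ds$.

We first bound a moment of $L$. Give each $T\in N$ an independent mark $R_T$ distributed as $R$. Let $S^*$ be the minimum of all $T/R_T$ and of an independent exponential variable of rate $1-ER$. Then $\Pr[S^*>s\mid N]=e^{-s}L_s$. Hence $S^*\sim\mathrm{Exp}(1)$ and $L=E[S^*\mid N]$, so $EL^3\le6$. By Cauchy–Schwarz,

$$E(L-\tilde L)^2\le\big(E|L-\tilde L|\cdot E|L-\tilde L|^3\big)^{1/2}\le\sqrt{24\delta}.$$

Next, (2) gives $E[L_s\tilde L_{s'}]=\exp\int H(t/s)\tilde H(t/s')\,dt$. Put $u_k(t_1,\dots,t_k)=E_S\prod_jH(t_j/S)$. Expanding the exponential, whose terms are nonnegative, gives $E[L\tilde L]=\sum_k\langle u_k,\tilde u_k\rangle/k!$. Therefore

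$$\sum_{k\ge1}\|u_k-\tilde u_k\|_2^2/k!=E(L-\tilde L)^2\le5\sqrt\delta.$$

(This is the Fock space isometry [15].) The Mellin transform of $u_k$ converges absolutely and equals

$$\int u_k(t)\prod_jt_j^{-1/2+i\xi_j}\,dt=\Gamma\Big(1+\tfrac k2+i\sum_j\xi_j\Big)\prod_j\frac{\varphi(\xi_j)}{\frac12+i\xi_j}.$$

By Plancherel's theorem, $\|u_k-\tilde u_k\|_2^2$ is $(2\pi)^{-k}$ times the squared $L^2$ distance between the transforms. For $a\ge1$ and real $v$,

$$\frac{\Gamma(a)^2}{|\Gamma(a+iv)|^2}=\prod_{l\ge0}\Big(1+\frac{v^2}{(a+l)^2}\Big)\le\frac{\sinh\pi v}{\pi v}\le e^{\pi|v|}.$$

The duplication formula gives $\Gamma(1+k/2)^2\ge2^{-k}k!$. Substituting these two bounds proves (4). □

### 3.3 Analysis

We control the overlap at all scales at once, through

$$W(z)=e^{-z/2}E\min\{e^z,R\}=E\big[\sqrt R\,e^{-|z-\log R|/2}\big]\in[0,1].$$

Note that $W(0)=V$. In general, ignoring frequencies above $\Omega$ can cost $1/\Omega$. It costs less when $\varphi$ is mostly small below $\Omega$.

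**Proposition 3.** *If $\Omega\ge1$ and $|\varphi-\tilde\varphi|\le\eta$ on $[0,\Omega]$, then*

$$\|W-\tilde W\|_\infty=O\Big(\eta+\Omega^{-2}\int_0^\Omega|\varphi|\Big).$$

*Proof.* Let $\sigma$ be the measure $\sigma(I)=E[\sqrt R;\log R\in I]$. It has Fourier transform $\varphi$, and $W$ is its convolution with $e^{-|z|/2}$.

Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-\frac12,\frac12]$ and zero outside $[-1,1]$. Write $e^{-|z|/2}=\kappa_0+\kappa_1$, where $\hat\kappa_0(\xi)=\chi(\xi/\Omega)/(\frac14+\xi^2)$. The part $\kappa_0$ contributes at most $\eta$ to $|W-\tilde W|$.

For the other part, $\|\hat\kappa_1\|_1=O(\Omega^{-1})$ and $\|\hat\kappa_1''\|_1=O(\Omega^{-3})$. Hence

$$|\kappa_1(z)|=O\big(\Omega^{-1}(1+\Omega^2z^2)^{-1}\big).$$

The Fejér kernel $\Omega^{-1}\int_{-\Omega}^\Omega(1-|\xi|/\Omega)e^{i\xi z}d\xi$ is nonnegative, and is at least $\frac12$ for $|z|\le1/\Omega$. So every interval of length $2/\Omega$ has $\sigma$-mass at most $4\Omega^{-1}\int_0^\Omega|\varphi|$.

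Summing over a partition into such intervals gives $|\kappa_1*\sigma|=O(\Omega^{-2}\int_0^\Omega|\varphi|)$. The same holds for $\tilde\sigma$, and $\int_0^\Omega|\tilde\varphi|\le\int_0^\Omega|\varphi|+\Omega\eta$. □

The main step combines the last two propositions. A large value of $\varphi$ weakens Proposition 3. But we can divide by that value in (4), which extends the range of known frequencies enough to compensate.

**Proposition 4.** *There is an absolute constant $C_0$ such that, for all sufficiently large $\omega$, the following holds. If two loser laws have distance $\delta\le e^{-C_0\omega}$, then $\|W-\tilde W\|_\infty=O(\omega^{-2})$.*

*Proof.* Call $\Lambda\ge1$ *heavy* if $|\varphi(\Lambda)|\ge\Lambda^{-2}$. Set $\Lambda_0=1$ and write $\Omega_t=\omega\sqrt{\Lambda_t}$. As long as $(2\Lambda_t,\Omega_t]$ contains a heavy frequency, choose one as $\Lambda_{t+1}$. By induction $2^t\le\Lambda_t\le\omega^2$, so the process stops at some $t^*\le2\log_2\omega$.

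Let $\eta_t$ be the maximum of $|\varphi-\tilde\varphi|$ on $[0,\Omega_t]$. We prove by induction that

$$\eta_t\le5e^{-\omega}(13\omega^5)^t\qquad(0\le t\le t^*).\tag{5}$$

For large $\omega$ the right side is at most $e^{-\omega/2}$.

Fix $\xi\in[0,\Omega_t]$. Divide with remainder by $\Lambda_t,\Lambda_{t-1},\dots,\Lambda_1$ in turn. Since $\Lambda_s\le\Omega_{s-1}$, this gives

$$\xi=\rho+\sum_{s=1}^tk_s\Lambda_s,\qquad0\le\rho\le\omega,\qquad0\le k_s\le\omega/\sqrt{\Lambda_s}.$$

Because $\Lambda_s\ge2^s$, we have

$$k:=\sum_sk_s\le3\omega,\qquad\sum_sk_s(1+\log\Lambda_s)=O(\omega).\tag{6}$$

Let $I_s=[\Lambda_s-\frac14\Lambda_s^{-2},\Lambda_s]$. On $\pm I_s$ we have $|\varphi|\ge\frac12\Lambda_s^{-2}$ by the Lipschitz bound. We also have $|\varphi-\tilde\varphi|\le\eta_{t-1}$ there.

Consider the box of points $(\xi_0,\dots,\xi_k)$ in which $\xi_0$ ranges over $[\xi,\xi+e^{-\omega}]$ and, for each $s$, exactly $k_s$ of the other coordinates range over $-I_s$. On this box $|\sum_j\xi_j|\le\omega+1+k/4\le2\omega$. By (6), each of the following is at least $e^{-O(\omega)}$, with absolute constants:

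- the volume of the box;
- the weight in (4), everywhere on the box;
- the product $\prod_{j\ge1}|\varphi(\xi_j)|$, everywhere on the box.

Apply (4) in dimension $k+1$. If $C_0$ is large enough, some point of the box satisfies

$$\Big|\varphi(\xi_0)-\tilde\varphi(\xi_0)\prod_{j\ge1}\frac{\tilde\varphi(\xi_j)}{\varphi(\xi_j)}\Big|\le e^{O(\omega)}\delta^{1/4}\le e^{-\omega}.$$

If $t=0$ the product is empty. Otherwise each ratio is within $2\omega^4\eta_{t-1}$ of one. Since $k\le3\omega$ and $\eta_{t-1}\le e^{-\omega/2}$, the product is within $12\omega^5\eta_{t-1}$ of one. Moving from $\xi_0$ to $\xi$ costs at most $4e^{-\omega}$. Thus $\eta_0\le5e^{-\omega}$ and $\eta_t\le5e^{-\omega}+12\omega^5\eta_{t-1}$, which proves (5).

Finally, $(2\Lambda_{t^*},\Omega_{t^*}]$ contains no heavy frequency, so $\int_0^{\Omega_{t^*}}|\varphi|\le3\Lambda_{t^*}$. Proposition 3 gives

$$\|W-\tilde W\|_\infty=O\Big(e^{-\omega/2}+\frac{\Lambda_{t^*}}{\omega^2\Lambda_{t^*}}\Big)=O(\omega^{-2}).\qquad\square$$

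### 3.4 Loser Estimator

It remains to learn the loser law to polynomial accuracy. We use the minimum distance estimate of Yatracos [9, Theorem 6.3]. Given $K$ independent samples and $M$ candidate densities, it selects a candidate whose $L^1$ error is at most three times the best candidate's error, plus $4\Delta$. Here $\Delta$ is the largest deviation between empirical and true probabilities over at most $M^2$ fixed sets. By Hoeffding's inequality, $E\Delta=O(\sqrt{\log(2M)/K})$.

**Definition 3 (Loser Estimator).** *Let $A=\lceil K^{1/3}\rceil\ge2$. Group the laws in $\mathcal M$ by the sequence $\lfloor A^2H(l/A)\rfloor$, $l=1,\dots,A^2$, and fix one representative of each group. Apply the minimum distance estimate to the $K$ loser processes, with the loser laws of the representatives as candidates. Return the function $\hat W$ of the selected representative.*

*Proof of the upper bound in Theorem 1.* The sequences are non-increasing, so there are at most $4^{A^2}$ groups. By monotonicity, two laws in one group satisfy $\int_0^A|H-\tilde H|\le3/A$. For $r\ge A$, both $H(r)$ and $\tilde H(r)$ are at most $1/r\le\frac12$. Therefore

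$$\int_0^\infty\Big(\sqrt{1-H}-\sqrt{1-\tilde H}\Big)^2dr\le\frac3A+\int_A^\infty\frac{dr}{r^2}=\frac4A.$$

Poisson processes with intensities $\lambda,\tilde\lambda$ have Hellinger affinity $\exp(-\frac12\int(\lambda^{1/2}-\tilde\lambda^{1/2})^2)$. Their total variation distance is thus at most $(\int(\lambda^{1/2}-\tilde\lambda^{1/2})^2)^{1/2}$. By (3), two loser laws from one group are within $E\sqrt{4S/A}\le2/\sqrt A$ of each other.

The selected loser law therefore has expected distance $O(K^{-1/6})$ from the true one. By Markov's inequality, the distance is at most $K^{-1/12}$ except with probability $O(K^{-1/12})$. Proposition 4 with $\omega=(\log K)/(12C_0)$ gives

$$E\|\hat W-W\|_\infty=O(1/\log^2K).$$

For scaled vectors, the overlap is $v=\sum_x\min\{aP_x,bQ_x\}=\sqrt{ab}\,W(\log(a/b))$. The weighted Jaccard similarity is $v/(a+b-v)$, whose derivative in $v$ is at most $2/\sqrt{ab}$ on $[0,\min\{a,b\}]$. Clipping the estimate of $v$ to this interval completes the proof. □

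## 4 LOWER BOUNDS

Both lower bounds take $P$ uniform on $n$ elements and $Q_x\propto R_x$, where the $R_x$ are independent with one of two laws. We use Le Cam's inequality: if two data distributions have distance $\delta$, then for any estimator $\hat s$ and any numbers $s,\tilde s$,

$$E|\hat s-s|+\tilde E|\hat s-\tilde s|\ge(1-\delta)|s-\tilde s|.\tag{7}$$

### 4.1 All Estimators

We hide the phase of a fast oscillation in $H$. Changing the phase looks almost exactly like changing the unobserved scale $S$. Let

$$B(r)=\frac r{(1+r)^3},\qquad M_f(\omega)=\int_0^\infty f'(r)B(r)r^{i\omega}dr.$$

**Proposition 5.** *Let $f$ be admissible. For all sufficiently large real $\omega$ and all $K\le e^{\omega/8}$,*

$$\mathrm{Err}_K(f)\ge\frac{|M_f(\omega)|}{8\omega}-O(e^{-\omega/3}).$$

*This holds already for a uniform query on $n=\lceil e^\omega\rceil$ elements.*

*Proof.* For a real phase $\psi$ define

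$$\mathcal H(w,\psi)=\frac1{(1+w)^2}+\frac{B(w)\cos\psi}{4\omega},\qquad \mathcal G(w,\psi)=B(w)\Big(2+\frac{\sin\psi}4-\frac{(1-2w)\cos\psi}{4\omega(1+w)}\Big).$$

Put $H_\theta(r)=\mathcal H(r,\omega\log r+\theta)$. Differentiation gives $-rH_\theta'(r)=\mathcal G(r,\omega\log r+\theta)$. So $H_\theta$ is the tail of a probability law whose density lies between $(1+r)^{-3}$ and $3(1+r)^{-3}$.

Its mean is $1+O(e^{-\omega})$, because $\int B(r)r^{i\omega}dr=\Gamma(2+i\omega)\Gamma(1-i\omega)/2$.

*Step 1: one ideal race.* Give each point $T$ of a unit-rate Poisson process an independent mark $R_T$ with tail $H_\theta$. Reveal the process and the point minimizing $T/R_T$. By (2), the winning point $t$ and the remaining process $N$ have a joint density $p_\theta(t,N)$, relative to $dt$ times the Poisson law. This density is the probability that $t$ beats all of $N$. Writing the mark of $t$ as $te^{-s}$, we get

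$$p_\theta(t,N)=\int_{\mathbb R}F(s,\theta-\omega s)\,ds,$$

where

$$F(s,\vartheta)=\mathcal G(te^{-s},\omega\log t+\vartheta)\prod_{T\in N}\big(1-\mathcal H(Te^{-s},\omega\log T+\vartheta)\big).$$

Almost surely $\sum_T(1+T)^{-2}<\infty$. So for real $\vartheta$, the function $F$ is holomorphic in $|\mathrm{Im}\,s|<1$.

Let $w=re^{i\beta}$ with $|\beta|\le\frac14$. Then $|1+w|\ge0.99(1+r)$, which gives $|\mathcal G(w,\psi)|\le3B(r)$. Integrating along the arc from $r$ to $w$ gives $|(1+w)^{-2}-(1+r)^{-2}|\le0.52B(r)$. The oscillating term of $\mathcal H$ has modulus at most $0.26B(r)$. Hence

$$|1-\mathcal H(w,\psi)|\le1-(1+r)^{-2}+B(r)=1-(1+r)^{-3}.$$

For real $s$ and $|\beta|\le\frac14$, it follows that

$$|F(s+i\beta,\vartheta)|\le D(s):=3B(te^{-s})\prod_{T\in N}\big(1-(1+Te^{-s})^{-3}\big).$$

The function $D$ decays exponentially as $s\to\pm\infty$. The map $\theta\mapsto p_\theta(t,N)$ is continuous and periodic, and its $\ell$-th Fourier coefficient is

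$$\frac1{2\pi}\int_0^{2\pi}e^{-i\ell\vartheta}\int_{\mathbb R}F(s,\vartheta)e^{-i\ell\omega s}\,ds\,d\vartheta.$$

Shifting the inner integral to $\mathrm{Im}\,s=-\mathrm{sign}(\ell)/4$ bounds this by $e^{-|\ell|\omega/4}\int D$. Summing over $\ell\ne0$ gives $|p_\theta-p_{\theta'}|=O(e^{-\omega/4})\int D$ for all $\theta,\theta'$. By (2) and $\int B=\int(1+r)^{-3}dr=\frac12$,

$$\int_0^\infty E\int D(s)\,ds\,dt=\int\tfrac32e^s\exp(-e^s/2)\,ds=3.$$

So any two phases give ideal races at distance $O(e^{-\omega/4})$. For $K$ independent ideal races the distance is $o(1)$.

*Step 2: the real races.* Draw $R_1,\dots,R_n$ independently with tail $H_\theta$, and let $Q_x\propto R_x$. For each race take a unit-rate Poisson process, with independent uniform labels in $\{1,\dots,n\}$. Define $h_j(x)$ as the first time with label $x$, divided by $n$. These are independent $\mathrm{Exp}(1)$ values, and $q_j(Q)$ is the label of the point minimizing $T/R_{\rm label}$.

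Revealing the labelled processes and their winning points can only help the estimator. This experiment differs from $K$ ideal races, with irrelevant labels attached, only in that points with the same label share a mark.

Let $A=e^{\omega/4}$. Except with probability $(KA)^2/n=o(1)$, all points in $[0,A]$ of all races have distinct labels. We then give those points the same marks in both experiments.

In an ideal race, some point has $T/R_T\le\omega$ except with probability $e^{-\omega ER}\le e^{-\omega/2}$. In either experiment, the expected number of such points beyond $A$ in one race is $\int_A^\infty H_\theta(t/\omega)\,dt\le2\omega^2/A$. A union bound over the races shows that the experiments have the same winners with probability $1-o(1)$.

For large $\omega$, the real data distributions for any two phases therefore have distance at most $\frac12$.

*Step 3: the similarities.* Let $\bar R$ be the average of the $R_x$. Truncating each $R_x$ at $n$ leaves variance $O(\log n)$ and removes mean $O(1/n)$. Hence $E|\bar R-1|=O(e^{-\omega/3})$.

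Since $f$ is Lipschitz, $\mathrm{Sim}_f=\frac1n\sum f(R_x/\bar R)$ is within $O(|\bar R-1|)$ of $\frac1n\sum f(R_x)$. Since $f$ is also bounded, $E|\mathrm{Sim}_f-s_\theta|=O(e^{-\omega/3})$, where

$$s_\theta=Ef(R)=\int f'H_\theta=\int\frac{f'(r)}{(1+r)^2}dr+\frac{\mathrm{Re}\big(e^{i\theta}M_f(\omega)\big)}{4\omega}.$$

Two suitable opposite phases have $|s_\theta-s_{\theta'}|=|M_f(\omega)|/2\omega$. Now apply (7). □

*Proof of the lower bound in Theorem 1.* For the overlap, two integrations by parts give

$$M_f(\omega)=\int_0^1B(r)r^{i\omega}dr=\frac1{8(1+i\omega)}+O(\omega^{-2}).$$

Take $\omega=8\log K$ in Proposition 5. □

### 4.2 Winner-only Estimators

*Proof of the lower bound in Theorem 2.* For each even $d$, there are two symmetric laws for a variable $u\in[-1,1]$ whose first $d$ moments agree and whose values of $E|u|$ differ by $\Theta(1/d)$. This is [6, Lemma 1], together with Bernstein's estimate for polynomial approximation of $|u|$.

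For each of these laws put $w=1+u/2$, and define a law of $R\in[\frac23,2]$ by $Eg(R)=E[w\,g(1/w)]$. Then $ER=1$ and $E\min\{1,R\}=1-E|u|/4$. Draw $Q_x\propto R_x$ as before.

Given the multiset of the $R_x$, the values $\tau_j$ are independent with density $\frac1n\sum_xe^{-t\bar R/R_x}$. As $n\to\infty$, this converges almost surely in $L^1$ to

$$E[we^{-tw}]=e^{-t}\sum_{l\ge0}\frac{(-t/2)^l}{l!}E\big[(1+u/2)u^l\big].$$

The terms with $l<d$ agree for the two laws. The $l$-th term has $L^1$ norm at most $\frac32\cdot2^{-l}$. So the two limiting densities have total variation distance at most $3\cdot2^{-d}$.

The winners are distinct with probability $1-O(K^2/n)$. Given that they are, their identities are uniform and independent of the $\tau_j$, by symmetry. The two data distributions thus have distance at most $3K2^{-d}+o(1)$. Meanwhile $V$ converges to $E\min\{1,R\}$. Take $d=2\lceil\log_2K\rceil$, let $n\to\infty$, and apply (7). □

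### 4.3 Polynomial Rates

*Proof of Theorem 3.* Clearly (2) implies (1).

Assume (1). Proposition 5 with $K=\lfloor e^{\omega/8}\rfloor$ shows that $M_f(\omega)$ decays exponentially as $\omega\to\infty$. By conjugation the same holds as $\omega\to-\infty$.

Now $M_f$ is the Fourier transform of the integrable function $g(z)=f'(e^z)B(e^z)e^z$. So $g$ agrees almost everywhere with a bounded holomorphic function on some strip $|\mathrm{Im}\,z|<\delta\le1$. Almost everywhere on the real line,

$$\frac d{dz}f(e^z)=g(z)\,e^{-z}(1+e^z)^3.$$

The right side is holomorphic and $O(e^{2|z|})$ on the strip. Since $f(e^z)$ is locally absolutely continuous, integration gives (3).

Assume (3). Then $\kappa$ is holomorphic and $O(e^{C'|z|})$ on the strip, and it is $O(e^{-|z|/2})$ on the real line. For real $a$, apply the three-lines theorem to $e^{-(z-a)^2}\kappa(z)$ between the real line and each of the lines $\mathrm{Im}\,z=\pm\delta/2$. Its supremum is $O(e^{-|a|/2})$ on the real line and $O(e^{C'|a|})$ on the other two.

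Hence $\kappa(a+iv)=O(e^{-|a|/4})$ uniformly for $|v|\le\delta'$, for some $\delta'>0$. Shifting the contour gives $\hat\kappa(\xi)=O(e^{-\delta'|\xi|})$, and Proposition 1 gives (2). □

## 5 CONCLUSION

A P-MinHash database measures more than its collision probability. An unsketched query can consistently estimate weighted Jaccard, and the analytic similarities of Theorem 3, with a number of values that does not depend on the universe.

For the analytic similarities, the winners already give a polynomial rate. For weighted Jaccard, the losers improve the optimal error from order $1/\log K$ to order $1/\log^2K$. This is still slow, so a database intended for that similarity should store the value of each minimum as well.

## 6 OPEN PROBLEMS

1. The Loser Estimator searches $\exp(O(K^{2/3}))$ candidates. Can its rate be reached in time polynomial in $K$ and the size of the query?
2. Do the losers that arrive before the winner, which are the ones counted in [1], already give error $O(1/\log^2K)$?
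3. What is the optimal exponent in Theorem 3 for a given $f$, and can the losers improve it?
4. What is the optimal error when the universe is much smaller than $K^8$?
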